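\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathit{Regret}}

\title{\textbf{Logarithmic Regret without Exp-Concavity\\ at the Cost of Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Logarithmic regret bounds for online survival analysis depend on an exp-concavity constant that can be arbitrarily small. We remove this dependence, for survival losses and for all Lipschitz convex losses, by forecasting with a mixture of two parameters. No smoothness, curvature or linear structure is needed. For log-concave likelihoods with an envelope of polynomial mass, including the exponential hazard, Cox and logistic models, the expected regret on every sequence of $n$ rounds is $\tilde O(d)$, with polylogarithmic dependence on $n$ and on the norm of the parameter. A round takes two loss values, one gradient and $\tilde O(d)$ operations. All other work together, and the memory, are polynomial in $d$ and in these logarithms. For exp-concave losses the method is proper and matches the regret of Online Newton Step up to logarithmic factors. A second algorithm attains the minimax order $d\log n$ in time almost linear in $n$. Finally, we show that against an adversary who sees the mixture, the best regret of mixtures of polynomial size is $\tilde\Theta(d^2)$.

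\smallskip
\noindent\textit{Keywords: online learning, survival analysis, regret bounds, mixability, log-concave distributions.}
\end{abstract}

\section{Introduction}

Survival analysis predicts the time to an event from data in which many of these times are censored. When individuals keep entering and leaving a study, the forecast has to be revised continually, and the cost of a revision should not grow with the history.

Online convex optimization is designed for such problems. Fernandez, Gaillard, de Vilmarest and Wintenberger \cite{source} applied it to the hazard model $\exp(\theta^\top x)$, $\theta\in\Theta\subset\mathbb R^d$. They measure a forecaster by its regret, the amount by which its negative log-likelihood exceeds that of the best fixed $\theta$. Their main tool is Online Newton Step (ONS) \cite{hak}. For $\alpha$-exp-concave, $G$-Lipschitz losses on a domain of radius $D$, it has regret
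\[
O\big(d\,(\alpha^{-1}+GD)\log n\big)
\]
and needs $O(d^2)$ operations and a projection per round. The obstacle identified in \cite{source} is that $\alpha$ can be tiny for survival losses. Their algorithm SurvONS adapts to it, with a bound that deteriorates as rounds of poor curvature become frequent.

No choice of learning rate removes this obstacle: every forecaster that uses one parameter at a time has regret of order at least $\sqrt n$ (Proposition~\ref{prop:proper}). The Bayesian mixture has logarithmic regret without any curvature \cite{vovk,kn}, but it stores the whole history and integrates over it at every round. The question is therefore whether one can have the guarantee of the Bayesian mixture at the cost of a recursive algorithm.

We show that one can, up to logarithmic factors, for arbitrary Lipschitz convex losses. Our main algorithm (Theorem~\ref{thm:main}) forecasts with a mixture of \emph{two} parameters. It replaces them only $\tilde O(d)$ times, stores $\tilde O(d)$ past losses, and otherwise spends $\tilde O(d)$ operations per round, which is less than ONS. In survival analysis its expected regret is $\tilde O(d)$ on every data sequence (Corollary~\ref{cor:surv}). For exp-concave losses it gives a proper algorithm (Corollary~\ref{cor:exp}). With more points in the mixture, we obtain the minimax order $d\log n$ in time almost linear in $n$ (Theorem~\ref{thm:opt}). Both algorithms are randomized, and for general convex losses this is necessary: against an adversary who sees the mixture, the optimal rate for mixtures of polynomial size is $\tilde\Theta(d^2)$ (Theorems~\ref{thm:adapt} and~\ref{thm:lower}).

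The proof rests on a dichotomy. We place one parameter at the center of a log-concave distribution and the other at a random point nearby. Once the gradients at the center have accumulated, their sum often predicts that the second point is better. If the prediction is right, the mixture gains. If it is wrong, the losses must be curved, and a single sampled loss records enough of this curvature. In both cases we earn a surplus. The surplus pays for raising the temperature of the distribution, which makes later updates rarer.

The closest literature concerns logistic regression with scores bounded by $B$. Proper learners cannot have regret $\poly(B)\log n$ there \cite{hkl}. Foster et al.\ \cite{foster} obtained $O(d\log(Bn))$ by sampling from the Bayesian mixture, as Kalai and Vempala \cite{kv} had done for portfolios. Di Gennaro et al.\ \cite{dcz} reduced the large polynomial cost of this approach. J\'ez\'equel et al.\ \cite{aioli} and Agarwal et al.\ \cite{akz} reached a cost per round quadratic in $d$, with regret linear in $B$. The method of \cite{gaf} covers other smooth mixable losses, but requires a quadratic lower bound in terms of the Hessian and pays for its constant. For the portfolio loss, which is exp-concave, a recent preprint \cite{port} obtains regret $O(d\log n)$ with memory and time per round independent of $n$. Several of our ingredients come from elsewhere. Restarts justified by negative regret appear in \cite{ble,lwz}, sampled centers of gravity in \cite{bv}, and particles renewed only when their weights degenerate in \cite{chopin}. Keeping the linear part of a sum and sampling the remainder is the idea of variance reduction \cite{svrg}.

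\section{Background on sequential likelihood}

\subsection{Notation}
Individual $i$ arrives at time $\tau_i$ and is observed until time $u_i$. We set $\delta_i=1$ if the observation ends with an event and $\delta_i=0$ if it is censored. The covariates $x_i(\cdot)\in\mathbb R^d$ are piecewise constant, with Euclidean norm $|x_i|\le x_\infty$. Parameters satisfy $|\theta|\le D$, and $B:=\max\{1,Dx_\infty\}$. We write $z_+=\max\{z,0\}$ and $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$. The symbols $C,C_j,\kappa_j$ denote positive absolute constants, and $C$ may change between occurrences.

\subsection{Likelihood}
A forecaster uses the past to announce a hazard $h_i(s)$ for each individual at risk at time $s$. Its negative log-likelihood is
\[
\mathcal L(h)=\sum_i\Big(-\delta_i\log h_i(u_i)+\int_{\tau_i}^{u_i}h_i(s)\,ds\Big).
\]
We write $\mathcal L(\theta)$ when $h_i(s)=\exp(\theta^\top x_i(s))$. This is the criterion of \cite{source}.

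We cut time into rounds. A round ends at every integer time, arrival, covariate change, censoring or event. Simultaneous changes give rounds of length zero. Let $n$ be a known upper bound on the number of rounds, and let $N\le n$ bound the size of the risk set. Round $t$ has a risk set $\mathcal R_t$ with constant covariates, and a length $s_t\le1$. With $S_t(\theta)=\sum_{i\in\mathcal R_t}e^{\theta^\top x_i}$, the likelihood of its outcome $y_t$ is
\begin{equation}\label{eq:round}
p_{t,\theta}(y_t)=\exp\big(\theta^\top z_t-s_tS_t(\theta)\big),
\end{equation}
where $z_t=x_i$ if the round ends with an event of $i$, and $z_t=0$ otherwise.

Any law $\hat p_t$ for the time and the identity of the next event defines hazards: the hazard of $i$ is the density of an event of $i$, divided by the probability of no event so far. For these hazards, $\mathcal L(h)=-\sum_t\log\hat p_t(y_t)$.

\subsection{Forecasts with a single parameter}
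The following observation adapts the usual lower bound for linear losses. It applies to ONS and SurvONS under any tuning.

\begin{proposition}\label{prop:proper}
Let $d=1$, $x_\infty=1$ and $\Theta=[-D,D]$. For every forecaster, possibly randomized, that uses one parameter $\theta_t$ per unit period, there is a data sequence of $n$ periods on which its expected regret is at least $D\sqrt{n/2}-1$.
\end{proposition}

The proof is in Appendix~\ref{app:A}.

\section{Online convex optimization with mixtures}

\subsection{Setting}
We work in an abstract game with parameters $n\ge d+2$ and $1\le\Gamma\le M$.

\begin{assumption}[Bounded domain and gradient]\label{ass}
The set $\Theta$ is convex and compact, and lies between the balls of radii $D_0$ and $D$ centered at the origin. Each loss $\ell_t:\Theta\to[0,M]$ is convex and $M/(2D)$-Lipschitz.
\end{assumption}

\begin{Definition}[Capped mix loss]
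In round $t$ the learner chooses a finitely supported distribution $Q_t$ on $\Theta$, observes $\ell_t$, and pays
\[
\hat\ell_t=\min\Big\{\Gamma,\ -\log\int e^{-\ell_t}\,dQ_t\Big\}.
\]
Its regret is $\Reg_n=\sum_{t=1}^n\hat\ell_t-\min_{\theta\in\Theta}\sum_{t=1}^n\ell_t(\theta)$.
\end{Definition}

The learner can test membership in $\Theta$, evaluate a loss and a subgradient $\nabla\ell_t$ of norm at most $M/(2D)$, and store a loss for later evaluation. We count operations on real numbers. From now on, $\poly$ denotes a polynomial in $d$ and $\log(nMD/D_0)$, and $\tilde O$ hides powers of this logarithm.

\subsection{From likelihoods to mix losses}
Consider a model $(p_{t,\theta})_{\theta\in\Theta}$ for the outcome of round $t$. We say that it has an \emph{envelope of mass $K$} if there is a forecast $p_t^0$ with $p_{t,\theta}\le Kp_t^0$ for all $\theta\in\Theta$. The smallest such $K$ is the Shtarkov sum of a single round \cite{shtarkov}. Giving a small weight to $p_t^0$ produces the cap, as in the smoothing step of \cite{foster}.

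\begin{proposition}\label{prop:red}
Let $\Gamma=\log(nK)$ and $\ell_t^\circ(\theta)=\log\big(Kp_t^0(y_t)/p_{t,\theta}(y_t)\big)$. Suppose that $\min\{\Gamma,\ell_t^\circ\}\le\ell_t\le\ell_t^\circ$. Then the forecasts
\begin{equation}\label{eq:forecast}
\hat p_t=\Big(1-\frac1n\Big)\int p_{t,\theta}\,dQ_t(\theta)+\frac1n\,p_t^0
\end{equation}
satisfy $\max_{\theta\in\Theta}\sum_t\log\big(p_{t,\theta}(y_t)/\hat p_t(y_t)\big)\le\Reg_n+2$.
\end{proposition}

The proof is in Appendix~\ref{app:A}. If there are at most $K$ outcomes, we take $p_t^0$ uniform. This covers binary and multiclass logistic regression, the Cox partial likelihood with a baseline in calendar time, and interval-censored accelerated failure time models with a given log-concave error density. For the model \eqref{eq:round} we will construct an envelope with $K=1+N(1+B)$. In all these cases $\Gamma$ is logarithmic.

An envelope always exists. If $-\log p_{t,\theta}(y)$ is convex in $\theta$ and varies by at most $H\ge1$ over $\Theta$, then the uniform mixture over $\Theta$ is one, with $K=eH^d$. To see this, integrate over $(1-1/H)\theta+\Theta/H$.

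\section{The two-point algorithm}

\subsection{Epochs and temperatures}\label{sec:scheme}
All our algorithms follow one scheme, with parameters $T_0\ge1$, $\sigma\in(0,1]$ and $\beta\ge1$. Put
\[
R=d\log(nM),\qquad m=\lceil3(R+\beta)/\sigma\rceil .
\]
The rounds are grouped into epochs, and the epochs into stages. Stage $j=0,1,\ldots$ has temperature $T=2^jT_0$, starts from the function $F=0$, and consists of $m$ epochs. Each epoch proceeds as follows.
\begin{enumerate}
\item Choose a finite family $\mathcal S$ of points of $\Theta$, using samples from the distribution $P$ with density proportional to $e^{-F/T}$ on $\Theta$.
\item Play exponential weights on $\mathcal S$: start from uniform weights, and multiply the weight of $\theta$ by $e^{-\ell_t(\theta)}$ after round $t$. Continue until a stopping rule is met.
\item Form a convex \emph{summary} $\tilde L$ of the losses of the epoch, and add it to $F$.
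\end{enumerate}
An epoch is \emph{complete} if its stopping rule is met, and \emph{incomplete} if the data end first. If a stage has $T\ge n\Gamma$, the learner plays the origin until the end. We count this as one incomplete epoch with $\tilde L=0$. There are thus at most $m(2+\log_2(n\Gamma))$ epochs.

Write $L=\sum\ell_t$ and $\hat L=\sum\hat\ell_t$ for the sums over an epoch, and define its \emph{balance}
\[
\Xi=\hat L+T\log\int e^{-\tilde L/T}\,dP .
\]
A negative balance is a surplus. We index these quantities by $e$ when several epochs are involved.

\begin{Lemma}\label{lem:scheme}
Let $\theta^*$ minimize $\sum_{t\le n}\ell_t$, and let $\nu$ be uniform on $(1-\frac1{nM})\theta^*+\frac1{nM}\Theta$. Set $b_e=-\sigma$ for a complete epoch and $b_e=\beta$ otherwise. Then, on every run,
\[
\Reg_n\le1+(R+\beta)T_0+\sum_e\int(\tilde L_e-L_e)\,d\nu+\sum_e(\Xi_e-b_eT_e).
\]
\end{Lemma}

It therefore suffices to design an epoch whose summary does not overestimate $L$ and whose completion earns a surplus $\sigma T$.

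Our stopping rules give weight $w_t=1$ to every round except the last round of a complete epoch. That round gets a weight $w_t\in(0,1]$ for which a threshold is met exactly. Let $L^w=\sum w_t\ell_t$. The mix losses before the last round telescope, the last round costs at most $\Gamma$, and the losses are nonnegative. Hence
\begin{equation}\label{eq:ew}
L^w\le L,\qquad \hat L\le\min_{\theta\in\mathcal S}L^w(\theta)+\log|\mathcal S|+\Gamma .
\end{equation}

\subsection{Choice of the two points}
Let $\mu$ and $\Sigma$ be the mean and the covariance of $P$. The first point $c$ is an empirical mean of samples from $P$. The second is
\begin{equation}\label{eq:probe}
v=c+\frac\rho k\sum_{i=1}^k(X_i-c),\qquad \rho=\frac{\kappa_1}{\sqrt{\log(2d)}}\le1,
\end{equation}
where the $X_i$ are fresh independent samples from $P$. Both points lie in $\Theta$. The next lemma shows that $v$ moves appreciably in any given direction, yet rarely leaves a given convex set of large mass.

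\begin{Lemma}\label{lem:probe}
Let $\kappa_1$ be small enough, and suppose that $\|c-\mu\|_{\Sigma^{-1}}\le1/(20\sqrt k)$.
\begin{enumerate}
\item[(a)] Every convex set $\mathcal K$ with $P(\mathcal K)\ge9/10$ contains all $\theta$ with $\|\theta-\mu\|_{\Sigma^{-1}}\le1/4$. It contains $v$ with probability at least $1-e^{-k}$.
\item[(b)] For every $g\in\mathbb R^d$, the variable $y=g^\top(c-v)$ satisfies
\[
\E\,y_+\ge\frac{\rho\,\|g\|_\Sigma}{16\sqrt k},\qquad \E\,y^2\le2\|g\|_\Sigma^2 .
\]
\end{enumerate}
\end{Lemma}

The following lemma expresses the dichotomy of the introduction. In its applications, $y$ is the advantage of $v$ predicted by the gradients, and $J$ is the amount lost to curvature.

\begin{Lemma}\label{lem:balance}
Let $\eps\le1/20$ and $\|c-\mu\|_{\Sigma^{-1}}\le\eps$. Let $A$ be affine, with gradient $g$ satisfying $\|g\|_\Sigma\le2\eps T$. Let $J\ge0$, and let $V\ge0$ be a function with $P(V\ge\min\{J,T\})\ge1/10$. Then, for every real $y$,
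\[
A(c)-(y-J)_++T\log\int e^{-(A+V)/T}dP\le C_1\eps^2T-\frac{\min\{y_+,T\}}{100}.
\]
\end{Lemma}

\subsection{Algorithm and regret bound}
We run the scheme with
\begin{equation}\label{eq:par}
k=\lceil C_2\log n\rceil,\quad \eps=\frac{\kappa_2\rho}{\sqrt k},\quad T_0=\frac\Gamma{\eps^2},\quad\sigma=\eps^2,\quad\beta=1 .
\end{equation}
Algorithm~\ref{alg} describes an epoch. It keeps the sum $A$ of the tangents at $c$ exactly. Among the remainders $r_t$ it keeps only one, chosen by weighted reservoir sampling \cite{chao}. The matrix $W$ serves to estimate $\|\nabla A\|_\Sigma$ cheaply.

\begin{algorithm}[t]
\caption{One epoch of the two-point algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the temperature $T$ and the distribution $P\propto e^{-F/T}$ on $\Theta$.
\STATE \textbf{Initialization:} compute the empirical mean $c$ and covariance $\hat\Sigma$ of $\poly$ samples from $P$. Set $W=U\hat\Sigma^{1/2}$, where $U$ has $k'=\lceil C\log(n\Gamma)\rceil$ rows and independent $\mathcal N(0,1/k')$ entries. Draw $v$ from \eqref{eq:probe}. Set $A=0$ and $J=0$.
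\FOR{each successive round $t$}
\STATE \textbf{Play} exponential weights on $\{c,v\}$.
\STATE \textbf{Observe} $\ell_t(c)$, $\ell_t(v)$ and $g_t=\nabla\ell_t(c)$.
\STATE Let $a_t(\theta)=\ell_t(c)+g_t^\top(\theta-c)$ and $r_t=\ell_t-a_t$.
\STATE If $|W(\nabla A+g_t)|<\eps T$, set $w_t=1$. Otherwise choose $w_t\in(0,1]$ with $|W(\nabla A+w_tg_t)|=\eps T$.
\STATE \textbf{Update} $A\leftarrow A+w_ta_t$.
\STATE If $r_t(v)\ge1/n$, set $J\leftarrow J+w_tr_t(v)$, and then, with probability $w_tr_t(v)/J$, replace the stored function $r$ by $r_t$.
\STATE \textbf{Stop} if $|W\nabla A|=\eps T$.
\ENDFOR
\RETURN $\tilde L=A+V$, where $V=\min\{J,T\}\,r/r(v)$ if $J>0$ and $V=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
For every fixed sequence of losses satisfying Assumption~\ref{ass}, the two-point algorithm has
\[
\E\,\Reg_n\le C\,\Gamma\,d\,\log(2d)\,\log n\,\log(nM).
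\]
A round takes two loss values, one subgradient and $O(d\log(n\Gamma))$ operations. There are $\tilde O(d)$ epochs, and all their initializations together take $\poly$ operations and oracle calls. The algorithm stores $\tilde O(d)$ losses and $\poly$ numbers.
\end{Theorem}

The expectation is over the algorithm's own randomness, and the data need not follow any model. The range and the Lipschitz constant enter only through $\log M$. The first consequence answers the question of the introduction.

\begin{Corollary}[Survival analysis]\label{cor:surv}
Let $\Theta$ be the ball of radius $D$. There is a forecaster whose hazards $\hat h$ satisfy, on every data sequence with at most $n$ rounds,
\[
\E\,\mathcal L(\hat h)-\min_{\theta\in\Theta}\mathcal L(\theta)\le C\,d\,\log(2d)\,\log n\,\log^2(nB).
\]
Its expected total time is $O(nd\log(nB))+N\poly(d,\log(nB))$, and its memory is $N\poly(d,\log(nB))$.
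\end{Corollary}

For exp-concave losses, the mixture can be replaced by its mean.

\begin{Corollary}[Exp-concave optimization]\label{cor:exp}
Let $\Theta$ be as in Assumption~\ref{ass}. Let $f_1,\ldots,f_n$ be fixed $\alpha$-exp-concave, $G$-Lipschitz functions, and put $M=\max\{1,2\alpha GD\}$. There is an online algorithm choosing points $\theta_t\in\Theta$ with
\[
\E\sum_tf_t(\theta_t)-\min_{\theta\in\Theta}\sum_tf_t(\theta)\le C\,d\,(\alpha^{-1}+GD)\log(2d)\,\log n\,\log(nM).
\]
It uses $O(n)+\poly$ oracle calls and $\tilde O(nd)+\poly$ operations.
\end{Corollary}

Koren \cite{koren} asked whether the fast rate in stochastic exp-concave optimization is attainable with linear time per iteration. Corollary~\ref{cor:exp} gives this, in the amortized sense and up to logarithms, once $n$ exceeds a polynomial in $d$. The results of this section are proved in Appendix~\ref{app:B}.

\section{Optimal rates}

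\subsection{The minimax order}
In regular parametric models the minimax regret is of order $d\log n$ \cite{rissanen}. A larger mixture removes the extra logarithms of Theorem~\ref{thm:main}, at the price of storing the losses.

\begin{Theorem}\label{thm:opt}
Let $q\ge C_3\log(n\Gamma)$ be an integer. There is an algorithm playing mixtures of $q^6$ points such that, for every fixed sequence satisfying Assumption~\ref{ass}, with probability at least $1-1/n$,
\[
\Reg_n\le C\Big(1+\frac\Gamma{\log q}\Big)\big(d\log(nM)+\log q\big).
\]
It uses $n\,q^{O(1)}\poly$ operations and oracle calls in total.
\end{Theorem}

Suppose that $\Gamma=O(\log n)$, and fix $\eta>0$. Taking for $q$ a small power of $n$ gives regret $O_\eta(d\log(nM))$ with $n^{1+\eta}\poly$ operations and oracle calls. In survival analysis, with $B$ at most polynomial in $n$, this regret is $O_\eta(d\log n)$.

\subsection{Adaptive adversaries}
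Now let the adversary choose $\ell_t$ after seeing $Q_t$ and all earlier random choices of the learner.

\begin{Theorem}\label{thm:adapt}
Under Assumption~\ref{ass}, there is an algorithm playing mixtures of $2d+1$ points such that, against every adaptive adversary, with probability at least $1-1/n$,
\[
\Reg_n\le C\,d^2\big(\Gamma+\log(2d)\big)\log(nM).
\]
A round takes $2d+1$ values and subgradients and $O(d^2)$ operations. The remaining work and the memory are $\poly$, and no loss is stored.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Let $\Theta$ be the unit ball, $d\ge2$, $n\ge d^4$ and $\Gamma=M=4$. Against every learner whose mixtures have at most $q$ points, an adaptive adversary satisfying Assumption~\ref{ass} can force
\[
\E\,\Reg_n\ge\frac{(d-1)^2}{8\log(2q)} .
\]
\end{Theorem}

An adversary can simulate a deterministic learner in advance. Hence no deterministic learner with mixtures of polynomial size has the guarantee of Theorem~\ref{thm:main}, whatever its running time. The three theorems of this section are proved in Appendix~\ref{app:C}.

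\subsection{Comparison of the bounds}
Table~\ref{tab} compares the guarantees when a loss and its gradient cost $O(d)$ to evaluate. Recall that $\Gamma$ is logarithmic for the survival and logistic models.

\begin{table}[h]
\centering\small
\caption{Regret and total time, up to logarithmic factors and projections}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Losses & Regret & Total time\\
\midrule
Gradient descent \cite{zink} & convex & $GD\sqrt n$ & $nd$\\
ONS \cite{hak} & exp-concave & $d(\alpha^{-1}+GD)$ & $nd^2$\\
AIOLI \cite{aioli} & binary logistic & $dB$ & $nd^2$\\
Bayesian mixture \cite{kn,foster} & convex, mix loss & $d$ & superlinear in $n$\\
Theorem~\ref{thm:main} & convex, capped mix loss & $d\,\Gamma$ & $nd+\poly(d)$\\
Corollary~\ref{cor:exp} & exp-concave & $d(\alpha^{-1}+GD)$ & $nd+\poly(d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
Poor exp-concavity is an obstacle for forecasts that use a single parameter. With two parameters and an envelope, convexity alone gives polylogarithmic regret, and over long horizons the cost per round is that of gradient descent up to a logarithm.

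These results are theoretical. The constants are large, and the additive polynomial cost comes from general log-concave sampling, so we do not claim that the algorithms are competitive at moderate sample sizes. Theorem~\ref{thm:main} holds in expectation, and we have not shown its logarithmic factors to be necessary. A cheaper initialization of the epochs is the main step toward a practical method.

\appendix

\section{Sequential likelihood and mix losses}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:proper}}
\begin{proof}
In each period, two individuals with covariates $+1$ and $-1$ arrive together. After a time $s=e^{-D}/(2n)$, the one with covariate $\xi_t$ has an event and the other is censored. The $\xi_t$ are independent uniform signs. The loss of the period is $-\xi_t\theta+s(e^\theta+e^{-\theta})$, and its second term lies in $[0,1/n]$ on $\Theta$.

The expected loss of the forecaster is nonnegative. The best parameter has loss at most $1-D|\sum_t\xi_t|$, and $\E|\sum_t\xi_t|\ge\sqrt{n/2}$ by Khintchine's inequality. The bound thus holds on average over the signs, and hence for some choice of them.
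\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}
\begin{proof}
The hypothesis gives $e^{-\ell_t}\le e^{-\ell_t^\circ}+e^{-\Gamma}$. Therefore
\[
\frac{\hat p_t(y_t)}{Kp_t^0(y_t)}=\Big(1-\frac1n\Big)\int e^{-\ell_t^\circ}dQ_t+e^{-\Gamma}\ge\Big(1-\frac1n\Big)e^{-\hat\ell_t}.
\]
Since $\ell_t\le\ell_t^\circ$, we obtain $\log(p_{t,\theta}(y_t)/\hat p_t(y_t))\le\hat\ell_t-\ell_t(\theta)+2/n$. Sum over $t$.
\end{proof}

\section{The two-point algorithm}\label{app:B}

\subsection{Known results on log-concave distributions}
\begin{enumerate}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave \cite{prekopa}.
\item[(F2)] A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>x)\le e^{1-x}$ \cite[Section 5]{lv07}.
\item[(F3)] Let $X\in\mathbb R^d$ be log-concave with identity covariance, and let $h$ be $1$-Lipschitz. Then $h(X)$ exceeds its median by more than $x$ with probability at most $C\exp\big(-x/(C\sqrt{\log(2d)})\big)$. This is Klartag's bound on the Poincar\'e constant \cite{klartag}, combined with \cite{gm}.
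\item[(F4)] Let $f$ be convex and $H/D$-Lipschitz on $\Theta$, with $H\ge2$. One can sample within total variation distance $\delta$ of the density proportional to $e^{-f}$ on $\Theta$, using a number of operations and oracle calls polynomial in $d$ and $\log(HD/(D_0\delta))$ \cite{lv06,lv07}.
\end{enumerate}
The tail bound in (F2), applied entrywise after a whitening of the coordinates, has a standard consequence. A number of samples polynomial in $d$, $1/\eps$ and $\log(1/\delta)$ gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|c-\mu\|_{\Sigma^{-1}}\le\eps,\qquad\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:scheme}}
\begin{proof}
Let $P_0$ be uniform on $\Theta$. Then $d\nu/dP_0=e^R$ on the support of $\nu$. Consider a stage with temperature $T$ and final function $F$. The logarithms in the balances telescope. Restricting the integral to the support of $\nu$ and using Jensen's inequality, we get
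\[
\sum_e\hat L_e=\sum_e\Xi_e-T\log\int e^{-F/T}dP_0\le\sum_e\Xi_e+\sum_e\int\tilde L_e\,d\nu+TR,
\]
where the sums run over the stage. By convexity, $\int\sum_{t\le n}\ell_t\,d\nu\le\sum_{t\le n}\ell_t(\theta^*)+1$.

It remains to bound the sum over the stages of $T(R+\sum_eb_e)$. The last stage contributes at most $(R+\beta)T$. Any earlier stage has $m$ complete epochs and contributes
\[
T(R-\sigma m)\le-(R+\beta)\cdot2T .
\]
Since $2T$ is the next temperature, the sum is at most $0$ if there are several stages. It is at most $(R+\beta)T_0$ if there is only one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
By an affine change of coordinates, assume that $\mu=0$ and $\Sigma=I_d$.

(a) Suppose that $|\theta|\le1/4$ and $\theta\notin\mathcal K$. By separation, there is a unit vector $a$ with $a^\top x\le1/4$ on $\mathcal K$. By (F1) and (F2),
\[
P(a^\top X>1/4)\ge1/e-1/4>1/10,
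\]
a contradiction. This proves the first claim.

The gauge $h(x)=\inf\{\lambda>0:x\in\lambda\mathcal K\}$ is therefore convex, positively homogeneous and $4$-Lipschitz. Its median under $P$ is at most $1$. By (F3), $\E\exp(4\rho h(X))\le e$ if $\kappa_1$ is small enough. Markov's inequality gives
\[
\mathbb P\Big(\frac\rho k\sum_{i=1}^kh(X_i)\ge\frac12\Big)\le e^{-2k}e^k=e^{-k}.
\]
Outside this event, $h(v)\le(1-\rho)h(c)+1/2\le1/5+1/2<1$, so $v\in\mathcal K$.

(b) Let $\bar X$ be the mean of the $X_i$. Then $y=\rho g^\top c-\rho g^\top\bar X$. The variable $-g^\top\bar X$ is centered and log-concave, with standard deviation $|g|/\sqrt k$. A centered variable $Z$ with density at most $1$ has $\E Z_+=\E|Z|/2\ge1/8$. Hence
\[
\E\,y_+\ge\frac{\rho|g|}{\sqrt k}\Big(\frac18-\frac1{20}\Big)\ge\frac{\rho|g|}{16\sqrt k}.
\]
Also, $\E\,y^2\le\rho^2|g|^2(|c|^2+1/k)\le2|g|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}
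\begin{proof}
Let $X\sim P$ and $Z=g^\top(X-c)/T$. This variable is log-concave, with $|\E Z|\le2\eps^2$ and standard deviation at most $2\eps$. The tail bound in (F2) gives $\E e^{-Z}\le1+C_1\eps^2$. Moreover, $\mathbb P(Z>1)\le\E Z^2\le8\eps^2\le1/50$.

Put $j=\min\{J,T\}/T\in[0,1]$. With probability at least $1/10-1/50$, both $Z\le1$ and $V(X)/T\ge j$ hold. Since $1-e^{-j}\ge j/2$,
\[
\E\big[e^{-Z}(1-e^{-V(X)/T})\big]\ge0.08\,e^{-1}\,\frac j2\ge\frac j{100}.
\]
Using $\log x\le x-1$, we obtain
\[
A(c)+T\log\int e^{-(A+V)/T}dP=T\log\E\,e^{-Z-V(X)/T}\le C_1\eps^2T-\frac{\min\{J,T\}}{100}.
\]
The claim follows from $(y-J)_++\min\{J,T\}\ge\min\{y_+,T\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Set $\kappa_2=1/(3200(C_1+6))$. Since $n\ge d+2$, we can then choose $C_2$ so that $ne^{-k}\le\eps^2$.

\emph{Step 1: an ideal run.} Consider an epoch starting at round $t_0$, and condition on its past. The losses are fixed, so $c$ determines $g_t=\nabla\ell_t(c)$ for all $t\ge t_0$. Call $(c,\hat\Sigma,W)$ \emph{accurate} if \eqref{eq:good} holds and
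\begin{equation}\label{eq:sketch}
\tfrac12\|g\|_\Sigma\le|Wg|\le2\|g\|_\Sigma
\end{equation}
for every $t\ge t_0$ and every $g$ in the span of $g_t$ and $\sum_{t_0\le s<t}g_s$.

A normalized Gaussian matrix with $C\log(n/\delta)$ rows preserves norms within a factor $\sqrt2$ on $n$ given planes, with probability at least $1-\delta$ \cite{woodruff}. The matrix $U$ is independent of $(c,\hat\Sigma)$. With exact samples, the triple is therefore accurate with probability at least $1-1/(2n^2\Gamma)$.

For the analysis, define an ideal run in which samples are exact and each triple is drawn from its law conditioned on being accurate. By (F4), we can make the initialization of each real epoch lie within total variation distance $1/(n^2\Gamma)$ of the ideal one. There are at most $n$ epochs, and the total loss of the learner lies in $[0,n\Gamma]$. The expected regrets of the two runs thus differ by at most $1$. We now study the ideal run.

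\emph{Step 2: the summary.} Condition also on $(c,\hat\Sigma,W)$. This fixes the rounds of the epoch, whether it is complete, the weights $w_t$, the function $A$, and the convex remainders $r_t\ge0$. None of them depends on $v$. Let $g=\nabla A$. By \eqref{eq:sketch}, $\|g\|_\Sigma\le2\eps T$, and $\|g\|_\Sigma\ge\eps T/2$ if the epoch is complete.

Given $v$, and if $J>0$, the stored function is $r_t$ with probability $w_tr_t(v)/J$, for each $t$ with $r_t(v)\ge1/n$. Hence, for every $\theta$,
\begin{equation}\label{eq:unbiased}
\E[\tilde L(\theta)\mid v]\le A(\theta)+\sum_tw_tr_t(\theta)=L^w(\theta)\le L(\theta).
\end{equation}

\emph{Step 3: the balance.} Let $y=g^\top(c-v)$. We have $L^w(c)=A(c)$. The rounds with $r_t(v)<1/n$ contribute at most $1$ to $\sum_tw_tr_t(v)$, so $L^w(v)\le A(c)-y+J+1$. By \eqref{eq:ew},
\begin{equation}\label{eq:learner}
\hat L\le A(c)-(y-J)_++\Gamma+2 .
\end{equation}

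For each round of the epoch, choose $\zeta_t$ with $P(r_t\le\zeta_t)\ge9/10$ and $P(r_t\ge\zeta_t)\ge1/10$. The convex sets $\{r_t\le\zeta_t\}$ do not depend on $v$. By Lemma~\ref{lem:probe}(a), the event $\Omega$ that $v$ lies in all of them has probability at least $1-ne^{-k}\ge1-\eps^2$.

On $\Omega$, we have $P(r_t\ge r_t(v))\ge1/10$ for every $t$. Thus $P(V\ge\min\{J,T\})\ge1/10$, whichever remainder is stored, and Lemma~\ref{lem:balance} applies. Outside $\Omega$, we apply that lemma with $y$ and $J$ replaced by $0$. In both cases, \eqref{eq:learner} gives
\[
\Xi\le\Gamma+2+C_1\eps^2T-\frac{\min\{y_+,T\}}{100}+T\,\mathbf 1_{\Omega^c}.
\]

We now take expectations. We have $\Gamma+2\le3\eps^2T$ and $\min\{y_+,T\}\ge y_+-y^2/T$. Lemma~\ref{lem:probe}(b) gives $\E y^2/T\le8\eps^2T$. For a complete epoch, it also gives
\[
\E\,y_+\ge\frac{\rho\,\eps T}{32\sqrt k}=\frac{\eps^2T}{32\kappa_2}=100(C_1+6)\eps^2T .
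\]
Therefore
\[
\E\,\Xi\le(C_1+5)\eps^2T-(C_1+6)\eps^2T\,\mathbf 1\{\text{complete}\}.
\]
The right-hand side equals $-\sigma T$ for a complete epoch, and is at most $T=\beta T$ otherwise. An epoch with $T\ge n\Gamma$ has $\tilde L=0\le L$ and $\Xi=\hat L\le\beta T$.

\emph{Step 4: the regret.} The measure $\nu$ in Lemma~\ref{lem:scheme} is deterministic. By \eqref{eq:unbiased} and Step 3, each term of the two sums in that lemma has nonpositive expectation given the past of its epoch. The terms are bounded, and each sum has at most $n$ of them. With Step 1, we obtain
\[
\E\,\Reg_n\le2+(R+1)\,\Gamma/\eps^2 .
\]
This is the stated bound, because $\eps^{-2}\le C\log(2d)\log n$.

\emph{Step 5: the cost.} The work of a round is dominated by the product $Wg_t$. Finding $w_t$ amounts to solving a quadratic equation. We have $m=\tilde O(d)$, so there are $\tilde O(d)$ epochs. The function $F$ is an affine function plus at most $m$ stored remainders, each with coefficient at most $nT$. On every run, $F/T$ is therefore convex with Lipschitz constant at most $2n^2M/D$. By (F4), each initialization costs $\poly$.
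\end{proof}

\subsection{Proof of Corollary~\ref{cor:surv}}
\begin{proof}
\emph{The envelope.} Let $Z_t=1+|\mathcal R_t|(1+B)$. Let $p_t^0$ give density $\min\{e^B,1/s\}/Z_t$ to an event of $i\in\mathcal R_t$ after a time $s\le1$, and probability $1/Z_t$ to no event within time $1$. This is a probability law, since $\int_0^1\min\{e^B,1/s\}\,ds=1+B$.

For $0<\lambda\le e^B$ we have $\lambda e^{-s\lambda}\le\min\{e^B,1/s\}$. Hence $p_{t,\theta}\le Kp_t^0$ with $K=1+N(1+B)$. By integration, the same bound holds for the probability of no event up to time $s_t$. The forecaster therefore need not know in advance when the round will be interrupted. For every outcome, the number $\omega_t=\log(Kp_t^0(y_t))$ lies in $[0,B+\log K]$, and
\[
\ell_t^\circ(\theta)=\omega_t-\theta^\top z_t+s_tS_t(\theta)\ge0 .
\]

\emph{The losses.} The last term can be of order $e^B$, so we temper it. Put $\Gamma=\log(nK)$ and $H=B+\Gamma$. Let $\varphi(x)=x$ for $x\le H$, and $\varphi(x)=H+H\log(x/H)$ for $x>H$. Define
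\[
\ell_t(\theta)=\omega_t-\theta^\top z_t+\varphi\big(s_tS_t(\theta)\big).
\]
The map $a\mapsto\varphi(e^a)$ is convex, increasing and $H$-Lipschitz. When $\mathcal R_t$ is nonempty, $\log S_t$ is convex and $x_\infty$-Lipschitz. So $\ell_t$ is convex and $(1+H)x_\infty$-Lipschitz.

We have $\ell_t\le\ell_t^\circ$. Where the two differ, $\ell_t\ge H-B=\Gamma$. Moreover,
\[
0\le\ell_t\le2B+\log K+H(1+B+\log N).
\]
Thus Proposition~\ref{prop:red} applies, and Assumption~\ref{ass} holds with $M=CH^2$. Both $\Gamma$ and $\log(nM)$ are $O(\log(nB))$. Theorem~\ref{thm:main} gives the regret bound for the hazards of the forecast \eqref{eq:forecast}. If there are fewer than $n$ rounds, we pad the sequence with zero losses.

\emph{The cost.} Within an epoch we maintain $S_t(c)$, $S_t(v)$ and $\nabla S_t(c)$. This takes $O(d)$ operations per change in the risk set, and these sums give everything that a round of Algorithm~\ref{alg} needs. They also give the hazard of any individual in $O(d)$ operations.

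Recomputing the sums at the start of an epoch, storing a loss, or evaluating a stored loss costs $O(Nd)$. Each increment of $J$ before the last round is at least $1/n$, and $J\le2nM$. The replacement probabilities in an epoch therefore sum to at most $2+\log(2n^2M)$. The bounds on time and memory follow.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exp}}
\begin{proof}
The losses $\ell_t=\alpha(f_t-f_t(0)+GD)$ satisfy Assumption~\ref{ass}. Take $\Gamma=M$, so that the cap has no effect, and play $\theta_t=\int\theta\,dQ_t(\theta)$. Concavity of $e^{-\ell_t}$ gives $\ell_t(\theta_t)\le\hat\ell_t$. Apply Theorem~\ref{thm:main} and divide by $\alpha$.
\end{proof}

\section{Optimal rates}\label{app:C}

In the next two proofs, an epoch with $T\ge n\Gamma$ is handled as in Theorem~\ref{thm:main}. As there, (F4) lets us treat the samples as exact outside an event of probability $1/(2n)$.

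\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
\emph{The algorithm.} Run the scheme of Section~\ref{sec:scheme} with
\[
T_0=60+10\Gamma/\log q,\qquad\sigma=1/10,\qquad\beta=1+\log q .
\]
Let $\mathcal S$ consist of $q^6$ independent samples from $P$. Let $a$ and $b$ be the $q^4$-th and the $q^5$-th smallest values of $L^w$ on $\mathcal S$. Stop in the first round where weight $1$ would give $b-a\ge\frac T4\log q$, and choose $w_t$ to obtain equality. This is possible because $b-a$ is continuous and piecewise linear in $w_t$. The summary is $\tilde L=L^w\le L$.

There are $\tilde O(d)$ epochs, and evaluating $F$ takes at most $n$ oracle calls. The bound on the cost follows from (F4).

\emph{Empirical quantiles.} Fix the past of an epoch and a possible last round $t$. As $w_t$ and $z$ vary, the sets $\{L^w\le z\}$ and $\{L^w<z\}$ are preimages of half-planes under a fixed map into $\mathbb R^2$. They form a class of VC dimension at most $3$. Apply the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl} and a union bound over $t$. The empirical and true probabilities of all these sets differ by at most $q^{-2}/2$, except with probability
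\[
8n(q^6+1)^3e^{-q^2/128}\le\frac1{2n^2},
\]
if $C_3$ is large enough. With probability at least $1-1/n$, every epoch thus ends with
\[
P(L^w<a)\le\tfrac32q^{-2},\qquad P(L^w<b)\le\tfrac32q^{-1},\qquad P(L^w\le b)\ge\tfrac12q^{-1}.
\]

\emph{The lower tail.} The epigraph of $L^w$ is convex, so $\Phi(z)=P(L^w\le z)$ is log-concave by (F1). Let $z<a'<a$ with $\Phi(z)>0$. The slope of $\log\Phi$ on $[z,a']$ is at least its slope on $[a',b]$, which is at least $\log(q/3)/(b-a')$. Let $a'\uparrow a$, and use $b-a\le\frac T4\log q$ and $q\ge9$. This yields
\[
\Phi(a-x)\le\tfrac32q^{-2}e^{-2x/T},\qquad x>0 .
\]
Consequently,
\[
\int_{L^w<a}e^{-(L^w-a)/T}dP\le P(L^w<a)+\int_0^\infty\frac{e^{x/T}}T\,\Phi(a-x)\,dx\le3q^{-2}.
\]
Adding the regions $a\le L^w<b$ and $L^w\ge b$ gives
\[
\int e^{-(L^w-a)/T}dP\le3q^{-2}+\tfrac32q^{-1}+e^{-(b-a)/T}.
\]
For large $C_3$, this is at most $q^{-1/5}$ in a complete epoch, and at most $2$ in any epoch.

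\emph{The balance.} By \eqref{eq:ew} and the choice of $T_0$,
\[
\hat L\le a+6\log q+\Gamma\le a+\tfrac T{10}\log q .
\]
Hence $\Xi\le-\frac T{10}\log q\le-\sigma T$ in a complete epoch, and $\Xi\le\beta T$ otherwise. Lemma~\ref{lem:scheme} gives $\Reg_n\le1+(R+\beta)T_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}
\begin{proof}
\emph{The algorithm.} Run the scheme with
\[
\eps=\frac1{800(C_1+2)\sqrt d},\qquad T_0=\frac{\Gamma+\log(2d+1)}{\eps^2},\qquad\sigma=\eps^2,\qquad\beta=1 .
\]
Compute $c$ and $\hat\Sigma$ as before, and set $W=\hat\Sigma^{1/2}$. Let $\mathcal S$ consist of $c$ and the points $c\pm We_j/8$, where $e_1,\ldots,e_d$ is the standard basis. Any point outside $\Theta$ is replaced by $c$. Use the stopping rule of Algorithm~\ref{alg}.

For each $v\in\mathcal S$, maintain the weighted sum $A_v$ of the tangents at $v$. Write $A=A_c$ and $g=\nabla A$. At the end of the epoch, choose $v\in\mathcal S$ maximizing $y=g^\top(c-v)$, and return
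\[
\tilde L=\max\{A,A_v\}\le L^w\le L .
\]
A summary takes $O(d)$ numbers, and there are $\poly$ epochs. This gives the bounds on the cost.

\emph{The balance.} The event \eqref{eq:good} does not involve future losses. With probability at least $1-1/n$ it holds in all epochs, whatever the adversary does, and we work on this event. Then \eqref{eq:sketch} holds for all $g$. Each of the points $c$ and $c\pm We_j/8$ is within $\eps+\sqrt2/8<1/4$ of $\mu$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. By the first claim of Lemma~\ref{lem:probe}(a), it lies in every convex set of mass at least $9/10$. In particular, no point is replaced.

Put $V=(A_v-A)_+$ and $J=V(v)=L^w(v)-A(v)$. The point $v$ lies in the sublevel set of the convex function $V$ at its $9/10$-quantile, so $P(V\ge J)\ge1/10$. By \eqref{eq:ew},
\[
\hat L\le A(c)-(y-J)_++\eps^2T .
\]
Lemma~\ref{lem:balance} now gives $\Xi\le(C_1+1)\eps^2T-\min\{y_+,T\}/100$, which is at most $T$. In a complete epoch,
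\[
y=\frac{\|Wg\|_\infty}8\ge\frac{\eps T}{8\sqrt d}=100(C_1+2)\eps^2T ,
\]
and $y\le T$. Hence $\Xi\le-\sigma T$. Lemma~\ref{lem:scheme} holds on every run, so $\Reg_n\le1+(R+1)T_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
As in \cite{abrt}, the adversary draws each linear term orthogonally to the sum of the earlier ones. It also adds curvature that the learner's points feel and the comparator mostly does not. Let $d'=d-1$ and
\[
\gamma=\frac{d'^2}{4\sqrt n\,\log(2q)}\le1 .
\]

In round $t$, let $\Pi_t$ be the orthogonal projection onto a subspace of dimension $d'$ orthogonal to $\xi_1+\dots+\xi_{t-1}$. After seeing $Q_t$, draw $\xi_t$ uniformly from the unit sphere of this subspace. Conditionally on the past,
\begin{equation}\label{eq:sg}
\E\,e^{a^\top\xi_t}\le e^{|\Pi_ta|^2/(2d')},\qquad a\in\mathbb R^d .
\end{equation}
Let $\theta_1,\theta_2,\ldots$ be the points of $Q_t$, and put $a_i=\Pi_t\theta_i$. Define
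\[
h_t(\theta)=\max_i\big(2a_i^\top\theta-|a_i|^2\big)_+,\qquad
\ell_t(\theta)=1+\gamma\,\xi_t^\top\theta+\frac{\gamma^2}{2d'}\,h_t(\theta).
\]
On the unit ball, $h_t$ is convex and $2$-Lipschitz, with values in $[0,1]$. So Assumption~\ref{ass} holds with $M=4$, and the cap has no effect.

Since $h_t(\theta_i)\ge|a_i|^2$, inequality \eqref{eq:sg} gives $\E\int e^{-\ell_t}dQ_t\le e^{-1}$. By Jensen's inequality, $\E\,\hat\ell_t\ge1$.

By orthogonality, $\theta^\circ=-n^{-1/2}\sum_t\xi_t$ is a unit vector, and $\sum_t\xi_t^\top\theta^\circ=-\sqrt n$. Fix $t$, and let $Y_i=a_i^\top\theta^\circ/|a_i|$, with $Y_i=0$ if $a_i=0$. Then $h_t(\theta^\circ)\le\max_iY_i^2$.

The vector $a_i$ is fixed before $\xi_t$ is drawn, and is orthogonal to $\sum_{s<t}\xi_s$. Applying \eqref{eq:sg} to the rounds $s\ge t$ shows that $Y_i$ is conditionally sub-Gaussian with variance proxy $1/d'$. Thus $\E\exp(d'Y_i^2/4)\le\sqrt2$, and Jensen's inequality gives $\E\max_iY_i^2\le4\log(2q)/d'$. We conclude that
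\[
\E\,\Reg_n\ge\gamma\sqrt n-\frac{2n\gamma^2\log(2q)}{d'^2}=\frac{d'^2}{8\log(2q)} .\qedhere
\]
\end{proof}

\end{document}
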